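# Undecidable Boundedness in a Weight-Triggered Distributed Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Kalman filter ECO-DKF, a node broadcasts when its own estimate receives the largest fusion weight. This paper asks whether one can tell in advance if that trigger keeps the error bounded. The answer is negative, already for a scalar random walk or unstable plant on a connected undirected network in which some nodes have no sensor. First, we give a ten-node network that can cut off one node forever, although every fusion is certified as optimal. Second, when the sensor precisions are integer multiples of the process-noise precision, deciding boundedness from given initial data is PSPACE-complete. Third, with rational parameters and exact arithmetic, the problem is undecidable, even on one fixed network where only the initial variances change. Both hardness results hold for every tie-breaking rule and every value of the filter's random fallback probability.

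## I. Introduction

The error covariance of the Kalman Filter (KF) [1] does not depend on the measured values, so its boundedness can be settled before deployment. Distributed KFs (DKFs) based on Covariance Intersection (CI) [2] usually inherit this property. ECO-DKF, by Sebastián, Montijano and Sagüés [3], adds a feedback loop: the covariances determine the optimal CI weights, and the weights determine who broadcasts next. The loop still ignores the measured values. It is therefore natural to ask for an offline test of its boundedness.

Regarding stability, CI filters with suitably positive weights are bounded under connectivity and collective observability [4], [5], and reachability conditions cover time-varying networks [6]. Guarantees also exist for triggers that compare a node's estimate with what it last transmitted [7]. For a single scalar sensor, a variance threshold leads to an asymptotically periodic schedule under mild assumptions [8]. The event-triggered analysis in [3] assumes Periodic Joint Connectivity (PJC), and asserts that PJC follows if a node that hears nobody broadcasts with positive probability. This overlooks a node that always hears a better neighbour.

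Regarding complexity, optimal sensor selection for the KF is NP-hard [9], but that is a design problem. For the analysis of a given system, undecidability is known for piecewise affine maps [10], [11] and hybrid automata [12], and PSPACE-completeness for majority networks [13]. We borrow two ideas from this literature: clocked monotone circuits, and counters stored in the exponent of a small real number. The difference is that the dynamics cannot be designed here. Every node runs the same Riccati update and the same trigger, and every link acts in both directions.

Our main result is that *boundedness of ECO-DKF from given initial data is undecidable*, for a scalar plant with rational parameters on a fixed undirected network (Theorem 3). With integer precisions it is *PSPACE-complete* (Theorem 2). Both results rest on an eight-node group that sustains its own broadcasts, which also shows that *the trigger does not guarantee PJC* (Theorem 1). To our knowledge, no undecidability result was known for the covariance recursion of a DKF.

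## II. Problem formulation

The target system is scalar,

$$x(k+1)=a\,x(k)+w(k),\qquad |a|\ge 1,$$

where $w$ is white Gaussian noise. We choose units in which its variance is $1$. The $N$ nodes form a connected undirected graph. Node $i$ measures $z_i=H_ix+v_i$, with independent noise of variance $R_i>0$. Its *precision* is $U_i=H_i^2/R_i$, and it is *blind* if $U_i=0$. The network-observability assumption of [3] means that some node is not blind.

Let $B(k)$ be the set of nodes that broadcast at instant $k$. Node $i$ *hears* the set $\mathcal N_i(k)$ of its neighbours in $B(k)$. We write $\mathcal J_i(k)=\mathcal N_i(k)\cup\{i\}$.

The *value* of node $i$ is $h_i(k)=1/\hat P_i(k)$, where $\hat P_i(k)$ is its corrected variance. Its predicted information is $\bar S_i(k)=f(h_i(k-1))$, with

$$f(h)=\frac{h}{a^2+h}.$$

ECO-DKF chooses convex weights that minimise $(\sum_{j\in\mathcal J_i}\lambda_{ij}\bar S_j)^{-1}$, so all the weight goes to the largest $\bar S_j$. It then adds the available measurements:

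$$h_i(k)=f\Big(\max_{j\in\mathcal J_i(k)}h_j(k-1)\Big)+Y_i(k),\qquad Y_i(k)=\sum_{j\in\mathcal J_i(k)}U_j. \tag{1}$$

The function $f$ is increasing and takes values in $(0,1)$. Hence

$$Y_i(k)<h_i(k)<Y_i(k)+1. \tag{2}$$

A node that hears someone at $k$ broadcasts at $k+1$ if and only if $\lambda_{ii}(k)$ is its largest weight. A node that hears nobody broadcasts with probability $p$, independently of everything else. This is the rule described and simulated in [3]. Its displayed formula, read literally, is the case $p=1$.

**Definition 1.** Let $\mathcal N_i(k)\neq\emptyset$. Node $i$ *wins* at $k$ if $h_i(k-1)>h_j(k-1)$ for all $j\in\mathcal N_i(k)$. It *loses* if $h_i(k-1)<h_j(k-1)$ for some such $j$. Given *initial data* $h(-1)$ and $B(0)$, a *run* is any solution of (1) in which the winners at $k$ broadcast at $k+1$ and the losers do not.

The remaining decisions are left free. Runs therefore cover every value of $p$ and every way in which a solver may resolve ties.

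**Definition 2.** The filter is *bounded* if $\sup_{i,k}\hat P_i(k)<\infty$ on every run. A blind node is *cut off* if it hears nobody from some instant on. The filter is *divergent* if some node is cut off on every run.

With consistent initial estimates, $\hat P_i$ bounds the true Mean Square Error (MSE) [2]. The error of a cut-off node eventually obeys $\eta(k+1)=a\eta(k)-w(k)$, so both its variance and its true MSE tend to infinity.

**Problem 1.** For a fixed $a$, given the graph, rational precisions and rational initial data, decide whether the filter is bounded.

In our reductions the filter is always either bounded or divergent. The hardness results thus also apply to almost-sure and mean-square boundedness.

**Remark 1.** The certificate of [3] maximises $X$ subject to $X\bar S_j\le1$ for $j\in\mathcal J_i$. Here $X^*=1/\max_j\bar S_j$, so both the rank test and the ratio test succeed at every node and instant.

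## III. Self-sustained broadcasting

All our networks are assembled from one component. A *core of scale $s$* has eight nodes:

- two *leaders* $\ell,\ell'$ of precision $4s$;
- a pair $E=\{e,e'\}$ of precision $5s$;
- a set $O=\{o_1,o_2,o_3,o_4\}$ of precision $3s$.

Its edges are the path $\ell\,e\,e'\,\ell'$, the cycle $o_1o_2o_3o_4$, and $\ell o_1,\ \ell o_2,\ \ell'o_3,\ \ell'o_4$.

Nodes outside the cores are *outer nodes*, and they may be joined to each other freely. An outer node may also be *attached* to one core, whose scale it inherits, in one of four ways:

- an *even follower* is joined to $\ell$ and to all of $E$;
- an *odd follower* is joined to $\ell$ and to all of $O$;
- a *repeater*, which counts as even, is joined to $\ell$ and $e$;
- a *relay* is joined to $\ell$.

No other edge meets a core. Let $M$ be an integer upper bound on the total precision of the outer nodes. We require $s\ge M+1$ for every core.

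**Table I.** Contribution of the core to $Y_i(k)$, divided by $s$.

| | Leader | $E$ | $O$ | Even follower | Odd follower | Repeater | Relay |
|---|---|---|---|---|---|---|---|
| $k$ even | 9 | 14 | 7 | 14 | 4 | 9 | 4 |
| $k$ odd | 10 | 9 | 13 | 4 | 16 | 4 | 4 |

**Definition 3.** Instant $k$ is *regular* if the following conditions hold.

1. In each core, the broadcasters are the leaders and $E$ if $k$ is even, and the leaders and $O$ if $k$ is odd.
2. Relays are silent, as are the followers and repeaters whose parity differs from that of $k$.
3. Each core node and each attached node satisfies $ys<h_i(k-1)<(y+1)s$, where $y$ is its entry in Table I for instant $k-1$.

**Lemma 1.** On any run, if instant $k$ is regular, then so is $k+1$.

*Proof.* By condition 1, the core nodes in $\mathcal J_i(k)$ contribute to $Y_i(k)$ the amount given in Table I. Outer nodes contribute at most $M\le s-1$. Eq. (2) then gives condition 3 at $k+1$.

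Suppose that $k$ is even, so the comparisons use the odd row. A leader (10) hears a node of $E$ (9), and possibly even followers and repeaters (4). It wins. A node of $O$ (13) hears only its leader and wins. The nodes of $E$, the even followers, the repeaters and the relays lose to a leader.

Suppose that $k$ is odd, so the comparisons use the even row. A leader (9) hears two nodes of $O$ (7), and possibly odd followers (4). It wins. A node of $E$ (14) hears only its leader and wins. The nodes of $O$, the odd followers and the relays lose to a leader.

In both cases, conditions 1 and 2 hold at $k+1$. ∎

Every core node always hears someone, so the random fallback never acts on it. This is enough to break connectivity.

**Theorem 1.** Consider the ten-node network formed by a core of scale $1$, a blind relay, and a blind node $b$ joined only to the relay.

1. There are a set $B(0)$ and a nonempty open set of initial variances for which the filter is divergent.
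2. Let $0<p<1$. Whatever the variances, after an instant without broadcasts, $b$ is cut off with conditional probability at least $p^6(1-p)^4$.

In particular, if $0<p<1$ and $B(0)$ is drawn by the random fallback, then the MSE of $b$ tends to infinity for all initial variances.

*Proof.* Take $M=0$. If instant $0$ is regular, Lemma 1 keeps the relay silent forever. Condition 3 is open, which proves statement 1.

For statement 2, shift time so that $B(0)=\emptyset$. Then $Y_i(0)=U_i$. By (2), the values $h(0)$ increase in the order relay, $O$, leaders, $E$.

Every node now uses the fallback. With probability $p^6(1-p)^4$, the set $B(1)$ consists exactly of the leaders and $O$. In that case the leaders and $E$ win at instant $1$, while $O$ and the relay lose. The values $h(1)$ follow the odd row of Table I. Thus instant $2$ is regular, and $b$ is cut off.

Finally, the fallback gives $B(0)=\emptyset$ with probability $(1-p)^{10}$. The event just described is independent of the noises, so the MSE of $b$ at instant $k$ is at least $p^6(1-p)^{14}k$. ∎

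## IV. Logic and complexity

We next show that outer nodes can evaluate circuits. Put $s_1=M+1$ and take three cores, of scales $s_1$, $500s_1$ and $2500s_1$. They carry the following outer nodes.

- *Gates* are even followers of the first core, with precision $2$.
- *Inverters* are blind odd followers of the second core.
- Each gate is joined to its own blind repeater, attached to the third core. All other outer neighbours of a repeater are odd followers of smaller scale.
- The third core also has one *reference* node. This is an even follower of precision $1$ with no outer neighbours.

There is one unattached node $b$, which is blind and is joined to some of the gates.

The initial values are the midpoints of the intervals in Definition 3, and $h_b(-1)=1$. The set $B(0)$ consists of the leaders, the pairs $E$, the reference node and some selected gates. All instants are then regular by Lemma 1, and $h_b<s_1$ by (2).

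**Lemma 2.** The following hold on every run, for $k\ge0$.

1. Let $i$ be a follower of scale $s$. Suppose that each of its attached neighbours of the opposite parity has scale at most $s$ or at least $5s$. Call the latter its *inhibitors*. If $k+1$ has the parity of $i$, then $i\in B(k+1)$ if and only if no inhibitor is in $B(k)$.
2. For even $k$, a repeater is in $B(k+2)$ if and only if its gate is in $B(k)$.

*Proof.* In statement 1, Table I gives $14s<h_i(k-1)<17s$. Node $i$ hears its leader, whose value is below $11s$, and no other core node. An attached node of scale $s'$ that broadcasts has a value in $(4s',5s')$. This is below $14s$ if $s'\le s$, and above $17s$ if $s'\ge5s$. The value of $b$ is also below $14s$. Hence $i$ loses if an inhibitor broadcasts, and wins otherwise.

For statement 2, let $s=2500s_1$. The reference node broadcasts at all even instants by statement 1, so $Y_\ell(k)=9s+1$. The repeater has $Y(k)=9s+2$ if its gate broadcasts, and $Y(k)=9s$ otherwise. By (2), its value exceeds that of $\ell$ in the first case and falls below it in the second. Any other node that it hears at $k+1$ has a value below $5s$. ∎

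To program the network, give each inverter a set $S$ of gates and join it to their repeaters. Join each gate $g$ to one or more inverters, with sets $S_1,\dots,S_r$. Let $\xi_g(k)$ indicate that $g\in B(k)$.

If a gate broadcasts at $k$, its repeater broadcasts at $k+2$, and the adjacent inverters are silent at $k+3$. A gate broadcasts at $k+4$ exactly when all its inverters were silent at $k+3$. Lemma 2 therefore gives

$$\xi_g(k+4)=\bigwedge_{j=1}^{r}\ \bigvee_{g'\in S_j}\xi_{g'}(k),\qquad k\ge0\text{ even}. \tag{3}$$

No repeater is in $B(0)$, so $\xi(2)=0$. Consequently, gates broadcast only at multiples of $4$.

**Theorem 2.** For every $|a|\ge1$, Problem 1 restricted to integer precisions is PSPACE-complete.

*Proof.* We first prove hardness. It is PSPACE-complete to decide whether a deterministic Turing machine, confined to the cells of its input, accepts [14]. Making rejection loop forever turns acceptance into halting.

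Write the machine state on the scanned cell, and let halting configurations be stationary. The next content of a cell then depends only on that cell and its two neighbours. Use an AND gate for each position and each possible content of this neighbourhood. Use an OR gate for each cell and each possible content, fed by the AND gates that produce that content. The OR gates in turn feed the AND gates.

Select in $B(0)$ the OR gates of the initial configuration. By (3), the network performs one machine step every eight instants. It has polynomial size and integer precisions.

Join $b$ to the OR gates whose content includes a non-halting state. Every other node has $h_i>4$ at all times. If the machine never halts, then $h_b>2$ once every eight instants, and the filter is bounded. If it halts, then $b$ is cut off on every run.

We now prove membership. Define the *configuration* at $k$ as $B(k)$ together with the ordering, including ties, of $h(k-1)$. There are at most $K=2^NN^N$ configurations.

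A configuration determines the winners, the losers and $Y(k)$. It also determines the *parent* $j(i,k)$, defined as the maximiser of least index in (1). Since $Y(k)$ is integral, $h(k)$ is ordered lexicographically by $(Y_i(k),h_{j(i,k)}(k-1))$. Runs therefore correspond exactly to infinite paths from the initial configuration in a finite directed graph. Its arcs can be tested in polynomial time.

Define the *age* $\tau_i(k)$ as $0$ if $k=-1$ or $Y_i(k)>0$, and as $1+\tau_{j(i,k)}(k-1)$ otherwise. With $\tau=\tau_i(k)$, Eq. (1) gives

$$\hat P_i(k)=\frac{a^{2\tau}}{h'}+\sum_{j=0}^{\tau-1}a^{2j},$$

where $h'$ is an initial value or exceeds $1$. Thus the variances are bounded along a run if and only if the ages are.

If an age exceeds $NK$, its chain of parents visits the same pair of node and configuration twice, with $Y=0$ in between. Repeating that stretch forever gives a run with unbounded ages. Hence the filter fails to be bounded exactly when some run reaches age $NK+1$.

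This condition can be checked in nondeterministic polynomial space, by guessing the run and storing the ages in binary. That class equals PSPACE [15], which is closed under complement. ∎

## V. Counters and undecidability

With integer precisions, only the ordering of the variances matters. With rational precisions, two measurement sequences can return a KF to the same nominal variance while contracting a perturbation at different rates. The size of the perturbation then records how often each sequence was used.

### A. Registers

Keep the construction of Section IV, assume that $a^2$ is rational, and put $s=100s_1$. Define the rational numbers

$$\sigma=10s+1,\qquad \alpha=1-f\big(9s+f(\sigma)\big),\qquad \beta=f(\sigma)-f(\sigma-\alpha),$$

$$\kappa=\frac{f'(\sigma-\alpha)}{f'(\sigma)}=\Big(\frac{a^2+\sigma}{a^2+\sigma-\alpha}\Big)^2>1 .$$

Since $\alpha,\beta\in(0,1)$, the bound $M$ can be fixed before $s$.

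A *register* is the leader $\ell$ of a new core of scale $s$. This core has an odd follower of precision $\alpha$ and an even follower of precision $\beta$. The register is commanded by a set $S$ of gates. Join the $\alpha$-follower to the repeaters of $S$, and the $\beta$-follower to a new inverter with set $S$.

By Lemma 2, the $\alpha$-follower normally broadcasts at each odd instant, and the $\beta$-follower is normally silent. If a gate of $S$ broadcasts at $k$, the first is silent at $k+3$ and the second broadcasts at $k+4$. We call this a *pulse*, completed at $k+4$.

The register always wins, so it obeys $h(k)=f(h(k-1))+Y(k)$. At an odd instant and the next one, $Y$ equals

$$(10s+\alpha,\ 9s)\ \text{ without a pulse},\qquad (10s,\ 9s+\beta)\ \text{ with a pulse}.$$

Consider the *nominal* solution, which starts from $h(-1)=\sigma$. By the definitions of $\alpha$ and $\beta$, it equals $9s+f(\sigma)$ at every even instant. At odd instants it equals $\sigma$, except during a pulse, when it equals $\sigma-\alpha$.

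### B. Reading a counter

Define the increasing maps

$$\Phi_+(h)=14s_2+f\big(4s+f(14s+f(h))\big),$$

$$\Phi_-(h)=4s+f\big(16s+f(9s+f(h))\big).$$

Choose the rational number $s_2$ so that $\Phi_+(\sigma)=\Phi_-(\sigma)$. Then $|14s_2-4s|<1$, which implies

$$s_2>25s_1,\qquad 11s_2<4s. \tag{4}$$

A *counter* consists of two registers $r^+,r^-$ and four blind nodes:

- an even follower $d^+$ of the core of $r^+$;
- an odd follower $d^-$ of the core of $r^-$;
- an even follower $m$ of a new core of scale $s_2$, joined to $d^+$ and $d^-$;
- a *test node* $t$, which is an odd follower of a new core of scale $5s_1$ and is joined to $m$.

The test node may also be joined to gates, which it then inhibits.

**Lemma 3.** From any integer $c_0$ one can compute rational initial values for $r^+$ and $r^-$ with the following property. Let $k$ be a positive multiple of $4$, and let $n^\pm$ be the number of pulses of $r^\pm$ completed by instant $k-4$. On every run,

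$$t\notin B(k+3)\iff c_0+n^+-n^-\ge1 .$$

*Proof.* Set $h_{r^\pm}(-1)=\sigma+\delta_\pm$, with $\delta_\pm\in(0,1)$ to be chosen. Instant $0$ remains regular. By Lemma 2, the nodes $d^\pm$ broadcast at all positive instants of their respective parities.

We first follow the two register values. At $k-2$, the best node available to $d^+$ is $r^+$. At $k-1$, node $d^+$ wins. At $k$, the best node available to $m$ is $d^+$, by (4) and Table I. The corresponding terms $Y$ are $14s$, $4s$ and $14s_2$. Therefore

$$h_m(k)=\Phi_+\big(h_{r^+}(k-3)\big).$$

No pulse ends at $k-2$, so $Y_{r^-}(k-2)=9s$. At $k-1$, the best node available to $d^-$ is $r^-$, and $Y_{d^-}=16s$. At $k$, node $d^-$ wins, and $Y_{d^-}=4s$. Therefore

$$h_{d^-}(k)=\Phi_-\big(h_{r^-}(k-3)\big).$$

At $k+1$, node $m$ hears $d^-$, its own leader and possibly $t$. The last two have smaller values than $m$. Hence $m$ broadcasts at $k+2$ if $h_m(k)>h_{d^-}(k)$, and is silent if $h_m(k)<h_{d^-}(k)$. By (4), $m$ is the only inhibitor of $t$. It remains to compare these two values.

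For $\nu\ge1$ and $\delta>0$,

$$f(\nu+\delta)-f(\nu)=f'(\nu)\,\delta\,e^{-\theta},\qquad 0\le\theta=\ln\Big(1+\frac{\delta}{a^2+\nu}\Big)\le\frac\delta2 .$$

Moreover, $f'(\nu)=a^2/(a^2+\nu)^2\le1/4$. Apply this identity along the nominal solution of a register up to instant $k-3$, and then through the three occurrences of $f$ in $\Phi_\pm$. The perturbation stays positive and shrinks by a factor of at least $4$ at each step. The exponents $\theta$ thus sum to at most $\delta_\pm$, uniformly in $k$.

Along the two nominal solutions, the products of the derivatives agree, except for one factor $\kappa$ per pulse. Both solutions equal $\sigma$ at $k-3$. It follows that

$$\frac{h_m(k)-\Phi_+(\sigma)}{h_{d^-}(k)-\Phi_-(\sigma)}=\frac{\Phi_+'(\sigma)\,\delta_+}{\Phi_-'(\sigma)\,\delta_-}\ \kappa^{\,n^+-n^-}e^{\vartheta},\qquad|\vartheta|\le\max\{\delta_+,\delta_-\}. \tag{5}$$

Since $\sqrt\kappa$ is rational, we can choose rational $\delta_\pm$ such that

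$$\frac{\Phi_+'(\sigma)\,\delta_+}{\Phi_-'(\sigma)\,\delta_-}=\kappa^{\,c_0-1/2},\qquad \max\{\delta_+,\delta_-\}<\tfrac12\ln\kappa .$$

The ratio in (5) is then above $1$ if $c_0+n^+-n^-\ge1$, and below $1$ otherwise. Since $\Phi_+(\sigma)=\Phi_-(\sigma)$, the result follows. ∎

### C. Main result

**Theorem 3.** For every $a$ such that $a^2\ge1$ is rational, there is a fixed connected undirected network with rational precisions on which Problem 1 is undecidable. This remains true if $B(0)$ is fixed and the filter is promised to be either bounded or divergent.

*Proof.* A two-counter machine has finitely many instructions of two kinds. The first increments a counter and jumps. The second decrements a counter and jumps if that counter is positive, and jumps elsewhere if it is zero. A jump may also halt the machine. There is one such machine for which no algorithm decides, given $c\in\mathbb N$, whether it halts from the counter values $(c,0)$ [16]. Fix this machine.

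Represent each machine counter, of value $c$, by two network counters that hold $c$ and $1-c$. By Lemma 3, their test nodes are silent when $c>0$ and when $c=0$, respectively. To add $1$ to $c$, pulse $r^+$ in the first counter and $r^-$ in the second. To subtract $1$, do the opposite.

The instructions are implemented with (3), as follows.

1. Each instruction has an *instruction gate*.
2. Each of its one or two outcomes has an *outcome gate*, which copies the instruction gate. For a conditional instruction, each outcome gate is also joined to the test node of its condition. Outcome gates command the required pulses.
3. Each outcome gate is copied by a *delay gate*. An instruction gate is the OR of the delay gates of all outcomes that jump to it.

One further delay gate feeds the first instruction. Its inverter has an empty set, and it is the only gate in $B(0)$. The first instruction gate thus broadcasts at instant $4$.

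Suppose that an instruction gate is the only gate in $B(k)$, and that all earlier pulses were completed by $k-4$. By Lemmas 2 and 3, exactly the correct outcome gate broadcasts at $k+4$. Its pulses are completed at $k+8$, when its delay gate broadcasts. The next instruction gate broadcasts at $k+12$, and the hypothesis holds again. After a halting outcome, no instruction gate ever broadcasts.

Join $b$ to all instruction gates. The graph is connected, and every node other than $b$ has $h_i>4$. If the machine runs forever, then $h_b>2$ once every twelve instants, and the filter is bounded. If it halts, then the filter is divergent.

The input $c$ affects only the initial values of four registers, which are computable by Lemma 3. An algorithm for Problem 1 on this network would therefore decide halting. ∎

Simulation cannot replace a test, because no computable function of the initial data bounds the time at which divergence starts. Such a bound would also decide halting.

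The difficulty is due to the trigger, and a time-out removes it for scalar plants.

**Proposition 1.** Let the graph have diameter $D$, and let $U_{\max}>0$ be the largest precision. If every node is forced to broadcast at least once in any $T$ consecutive instants, then

$$\hat P_i(k)\le a^{2DT}\big(U_{\max}^{-1}+DT\big)\qquad\text{for all } i \text{ and all } k\ge DT .$$

*Proof.* By (1), $h_i(k)\ge f(h_j(k-1))$ for each $j\in\mathcal J_i(k)$. The best sensor has a value above $U_{\max}$ at instant $k-DT$. Follow a shortest path from it to $i$, spending at most $T$ instants on each edge and then waiting at $i$. This gives $h_i(k)\ge f^{DT}(U_{\max})$. The bound follows from $1/f(h)=a^2/h+1$. ∎

## VI. Illustrative results

Table II evaluates (1) on the network of Theorem 1, for $a=1$ and unit initial variances. Instant $0$ has no broadcasts, and the fallback then selects the leaders and $O$.

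**Table II.** First instants of a run that cuts off $b$.

| $k$ | Core broadcasters | $h$, leaders | $h$, $E$ | $h$, $O$ | $h$, relay | $\hat P_b$ |
|---|---|---|---|---|---|---|
| 0 | none | 4.500 | 5.500 | 3.500 | 0.500 | 2 |
| 1 | leaders, $O$ | 10.818 | 9.846 | 13.818 | 4.818 | 3 |
| 2 | leaders, $E$ | 9.915 | 14.915 | 7.933 | 4.915 | 4 |
| 3 | leaders, $O$ | 10.908 | 9.937 | 13.908 | 4.908 | 5 |

The core alternates between six and four broadcasts, about half the number of nodes. This is comparable to the saving reported in [3], and all certificates are positive. Neither indicator reveals that the relay holds a good estimate which it never forwards.

## VII. Conclusions

This paper has shown that the fusion weights of ECO-DKF can sustain their own broadcast pattern and can carry out computation. Connectivity and network-observability do not ensure a bounded error. For a scalar plant with $|a|\ge1$, boundedness from given initial data is PSPACE-complete with integer precisions, and undecidable with rational parameters. A time-out restores a uniform bound in this setting.

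The hardness proofs prescribe the initial variances and broadcasts, and the undecidability proof needs exact arithmetic. The complexity of deciding boundedness from a common initial variance, or from all initial data at once, remains open.
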